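# Which Extra Product Breaks the $O(1/\epsilon)$ Rate for Bilinear Minimax Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth convex $f$ and $h$, first order methods need $\Omega(1/\epsilon)$ oracle calls to solve $\min_w\max_v f(w)+\langle w,Av\rangle-h(v)$. Song, Jiang and Ma proposed to break this bound by adding the product $A^TAv$ to the oracle. We ask what a fixed extra product $\phi(A^TA)v$ is worth when nothing is assumed about the rank of $A$. For $(A^TA)^\alpha v$ the answer depends on the arithmetic of $\alpha$. The complexity is $\Theta(\epsilon^{-1/2-1/(2q)})$ if $\alpha$ is rational with denominator $q$, and $\Theta(\epsilon^{-1/2}\log\frac1\epsilon)$ if $\alpha$ is irrational. We also determine the complexity for every algebraic $\phi$ and for the exponential, including the dependence on the condition number when $A$ has full column rank. The upper bounds are deterministic, and the lower bounds hold for all randomized methods. Finally, no fixed bounded $\phi$ attains $O(1/\sqrt\epsilon)$, and no $\phi$ helps once $v$ is constrained through a projection oracle.

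## 1 Introduction

### 1.1 Background

Consider the problem
$$\min_{w\in\mathbb R^d}\max_{v\in\mathcal V}\ f(w)+\langle w,Av\rangle-h(v),\tag{1}$$
where $f$ and $h$ are convex and smooth and $\mathcal V\subseteq\mathbb R^n$ is closed and convex. We scale the objective so that $\|A\|\le1$. With access to gradients and to products with $A$ and $A^T$, the optimal rate is $\Theta(1/\epsilon)$ [2, 3].

Song, Jiang and Ma [1] added $A^TAv$ to the oracle. For $A$ of full column rank with condition number $\kappa_A$, their bilinear accelerated extragradient (BAXG) method needs $\tilde O(\kappa_A\epsilon^{-1/2}\log\frac1\epsilon)$ calls. Two standard calls already produce $A^TAv$, so this gain comes from the bound on $\kappa_A$. Their proposal nevertheless raises a question:

*Is there one fixed extra product that breaks the $1/\epsilon$ rate for all matrices, and how much does a given product gain?*

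Fix a bounded function $\phi:[0,1]\to\mathbb R$. We study the extended oracle that returns
$$\big(\nabla f(w),\ \nabla h(v),\ A^Tw,\ Av,\ \phi(A^TA)v\big)\tag{2}$$
at any query $(w,v)$. The oracle of [1] has $\phi(s)=s$. The function $\phi$ may not depend on $\epsilon$, which excludes resolvents with a tunable shift.

### 1.2 Formulation

Except in Theorem 2(b), we take $\mathcal V=\mathbb R^n$. This is the class of [1, Section 4], and it contains equality constrained minimization. As in [1], write
$$x=(w,v),\qquad g(x)=f(w)+h(v),\qquad Qx=(Av,-A^Tw),$$
$$G_y(x)=g(x)-g(y)+\langle Qy,x-y\rangle .$$

**Assumption 1.** The function $g$ is convex with $L$-Lipschitz gradient, and (1) has a saddle point $x^*$ with $\|x^*\|\le R$.

**Assumption 2.** $\sigma_{\min}^2I\preceq A^TA\preceq I$, where $\sigma_{\min}=0$ is allowed.

A feasible $x$ is *$\epsilon$-accurate* if $G_y(x)\le\epsilon$ for all feasible $y$ with $\|y\|\le2R$. Let $\mathrm{Comp}_\phi$ be the least number of calls to (2) with which some randomized method finds such a point with probability at least $2/3$, on every instance in every dimension. Define
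$$K=R\sqrt{L/\epsilon},\qquad\delta=L/K,\qquad\rho=\max\big\{1,\min\{1/\sigma_{\min},1/\delta\}\big\}.\tag{3}$$
Throughout, $\epsilon$ is small enough that $K\ge\max\{36,\log(1+1/L)\}$. We write
$$\ln_q\rho=q(\rho^{1/q}-1),\qquad\ln_\infty\rho=\log\rho.$$

We call $\phi$ *algebraic* if it is continuous and $(s,\phi(s))$ satisfies one irreducible real polynomial equation on $[0,1]$. Near $0$, such a function is a convergent power series in $s^{1/q}$ for some integer $q$. The least such $q$ is its *ramification index*.

**Theorem 1.** *Under Assumptions 1 and 2 the following hold, with upper bounds attained by a deterministic method.*

*(a) Let $\phi(s)=s^\alpha$ with $\alpha>0$. Let $q$ be the reduced denominator of $\alpha$, with $q=\infty$ for irrational $\alpha$. Then*
$$\mathrm{Comp}_\phi=\Theta\big(K(1+\ln_q\rho)\big).$$
*The constants depend only on an upper bound for $\max\{\alpha,1/\alpha\}$, and not on $q$.*

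*(b) If $\phi$ is algebraic with ramification index $q$, then $\mathrm{Comp}_\phi=\Theta(K\rho^{1/q})$, with constants depending on $\phi$.*

*(c) If $\phi(s)=e^{-s}$, then $\mathrm{Comp}_\phi=\Theta(K\sqrt\rho)$.*

Two limits apply to every extra product.

**Theorem 2.** *Let $\phi$ be any bounded function.*

*(a) For $\sigma_{\min}=0$ and fixed $L,R$, we have $\sqrt\epsilon\,\mathrm{Comp}_\phi\to\infty$ as $\epsilon\to0$.*

*(b) Suppose that $\mathcal V$ is a subspace, accessible through one projection per oracle call. Then every randomized method needs $\Omega(K\rho)$ calls.*

### 1.3 Technical Novelty

Let $\mathcal P_m$ be the space of polynomials of total degree at most $m$ in $s$ and $\phi(s)$, with $\mathcal P_{-1}=\{0\}$. The proof has three ingredients.

First, $\mathcal P_m$ can have dimension of order $m^2$, yet
$$P(A^TA)v\ \text{ costs at most }3m\text{ calls for every }P\in\mathcal P_m.\tag{4}$$
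To see this, compute $(A^TA)^iv$ for $i\le m$ and then apply Horner's rule in $\phi(A^TA)$.

Second, we reduce both bounds to scalar statements without losing logarithmic factors. Section 2 proves $\mathrm{Comp}_\phi=O(K(m+1))$ if, for a constant $c_0>0$,
$$\forall\kappa\in[1,\rho]\ \ \exists P\in\mathcal P_m:\qquad c_0\le P(s)\max\{s,\kappa^{-2}\}\le1\quad\text{on }[0,1].\tag{5}$$
Section 3 proves $\mathrm{Comp}_\phi=\Omega(K(m+1))$ if
$$|c|\le2\sup_{\rho^{-2}\le s\le1}|c+sP(s)|\qquad\forall c\in\mathbb R,\ P\in\mathcal P_{m-1}.\tag{6}$$

Third, Section 4 shows that (5) and (6) hold at degrees of the same order. For powers, both are governed by the Müntz sum $\sum1/(1+\gamma)$ over the distinct exponents $\gamma=i+j\alpha$ in $\mathcal P_m$. The transition occurs where this sum reaches $\log\rho$. The sum grows like $q\log m$ for rational $\alpha$, and linearly in $m$ for irrational $\alpha$.

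### 1.4 Related Work

**Table 1.** Complexity for fixed $L,R$ and small $\epsilon$, where $\kappa_A=1/\sigma_{\min}$.

| Source | $\phi(s)$ | No rank assumption | Full column rank |
|---|---|---|---|
| [2, 3] | none | $\Theta(1/\epsilon)$ | $O(1/\epsilon)$ |
| BAXG [1] | $s$ | – | $\tilde O(\kappa_A/\sqrt\epsilon)$ |
| [4] | none | – | $\tilde\Theta(\kappa_A/\sqrt\epsilon)$ |
| This paper | algebraic, index $q$ | $\Theta(\epsilon^{-1/2-1/(2q)})$ | $\Theta(\kappa_A^{1/q}/\sqrt\epsilon)$ |
| This paper | $e^{-s}$ | $\Theta(\epsilon^{-3/4})$ | $\Theta(\sqrt{\kappa_A/\epsilon})$ |
| This paper | $s^\alpha$, $\alpha\notin\mathbb Q$ | $\Theta(\epsilon^{-1/2}\log\frac1\epsilon)$ | $\Theta((1+\log\kappa_A)/\sqrt\epsilon)$ |

Zhu, Chen, Zhang and Wen [4] treat a proximable dual term and prove their lower bound for linear span methods. Optimal linear rates under strong convexity appear in [5, 6]. Randomized lower bounds for linear systems are proved in [8, 9, 10], building on [7]. All these works access the matrix through ordinary products. We know of no earlier complexity analysis of (2) for non-polynomial $\phi$.

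Our method keeps the two loops of BAXG. It also uses error correction in the style of [11], the block preconditioner of [12], and the evaluation idea of [13] for (4). Our hard instance alternates objective terms with constraints, as in [4, 14]. Its cells come from dual certificates of polynomial approximation, as in [8, 15].

The closest precursors of the scalar results are tangential Markov inequalities. On the curve $(s,s^\alpha)$ these are known to depend on the rationality of $\alpha$ [16]; see [17] for singular algebraic curves and [18] for exponential curves. The use of Blaschke products for Müntz polynomials is classical [19, 20]. Our contributions are the two reductions and the matching estimates for (5) and (6), which for powers are uniform in $q$.

### 1.5 Motivating Examples

Take $\sigma_{\min}=0$. A polynomial has ramification index $1$, and so does a fixed resolvent $1/(1+s)$. Thus even an exact solver for $I+A^TA$ leaves the rate at $1/\epsilon$. An algebraic product helps exactly when it is not analytic at $0$.

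For $\alpha=2,\frac32,\frac75,\frac{17}{12}$, the exponent of $1/\epsilon$ is $1,\frac34,\frac35,\frac{13}{24}$ respectively. For $\alpha=\sqrt2$ we obtain the rate $\epsilon^{-1/2}\log\frac1\epsilon$ of [1] for every matrix, and the logarithm is necessary. These statements count oracle calls and do not assert that the extra products are cheap to compute.

## 2 A Warm-Started Accelerated Extragradient Method

The subproblem of BAXG is a linear system with matrix $T_a=I+aQ$. We measure its residuals by
$$|e|_a=\|W_a^{-1/2}e\|,\qquad W_a=\mathrm{diag}(I,\ I+a^2A^TA).$$
This norm is at most $\|e\|$ and is nonincreasing in $a$.

**Lemma 1.** *We have $\|T_a^{-1}e\|\le2|e|_a$. If (5) holds and $a\le7/\delta$, then from any $z$ and $b$ one can compute $z'$ with $|T_az'-b|_a\le\frac1{100}|T_az-b|_a$ in $O(m+1)$ calls. The constant depends only on $c_0$.*

*Proof.* See Appendix A.1. ∎

We call the map $z\mapsto z'$ a *refinement*. One refinement per iteration suffices, except in the first and last iterations.

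**Algorithm 1.** Set $a_k=\frac k{4L}$, $B_k=\frac{k(k+1)}{8L}$, $J=\lceil27K\rceil$, $\ell=\lceil\log_{100}(J(1+1/L))\rceil$ and $x_0=z_0=\hat z_0=0$. For $k=1,\dots,J$:

1. Set $\hat x_k=(B_{k-1}x_{k-1}+a_k\hat z_{k-1})/B_k$.
2. Obtain $\hat z_k$ by refining $\hat z_{k-1}$ for the system $T_{a_k}z=z_{k-1}-a_k\nabla g(\hat x_k)$. Use $1+\ell$ refinements if $k\in\{1,J\}$, and one otherwise.
3. Set $x_k=(B_{k-1}x_{k-1}+a_k\hat z_k)/B_k$ and $z_k=z_{k-1}-a_k(\nabla g(\hat x_k)+Q\hat z_k)$.

Return $x_J$.

For the analysis, let $u_k$ be the exact solution in Step 2. Set $\tilde x_0=0$ and
$$r_k=u_k-\hat z_{k-1},\qquad\tilde x_k=(B_{k-1}x_{k-1}+a_ku_k)/B_k,$$
$$D_k=g(\tilde x_{k-1})-g(\hat x_k)-\langle\nabla g(\hat x_k),\tilde x_{k-1}-\hat x_k\rangle\ge0.$$
Let $\eta_k$ be the $|\cdot|_{a_k}$-norm of the residual after Step 2, except that $\eta_J$ is measured after the first refinement. Put
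$$E^2=\sum_{k=1}^J\eta_k^2,\qquad S^2=\sum_{k=1}^J\Big(\tfrac18\|r_k\|^2+B_{k-1}D_k\Big).$$

**Lemma 2.** *For every $y$, we have $B_JG_y(\tilde x_J)+S^2\le\frac12\|y\|^2+32E^2$.*

**Lemma 3.** *$E\le1.1R+0.1S$.*

*Proofs.* See Appendices A.2 and A.3. ∎

**Theorem 3.** *If (5) holds, Algorithm 1 returns an $\epsilon$-accurate point in $O(K(m+1))$ calls.*

*Proof.* We have $a_J\le7/\delta$, and there are $J+2\ell=O(K)$ refinements. Lemma 1 therefore gives the cost.

By Lemmas 2 and 3, every $y$ with $\|y\|\le2R$ satisfies
$$B_JG_y(\tilde x_J)+S^2/3\le80R^2.$$
Hence $G_y(\tilde x_J)\le640LR^2/J^2$. Since $Qx^*=-\nabla g(x^*)$,
$$G_{x^*}(\tilde x_J)\ge\|\nabla g(\tilde x_J)-\nabla g(x^*)\|^2/(2L).$$
Taking $y=x^*$ thus gives $S\le16R$, $\eta_J\le E\le3R$ and $\|\nabla g(\tilde x_J)-\nabla g(x^*)\|\le3LR$. Consequently,
$$\|\nabla G_y(\tilde x_J)\|=\|\nabla g(\tilde x_J)-\nabla g(x^*)+Q(y-x^*)\|\le3(1+L)R.$$
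After the last $\ell$ refinements,
$$\|x_J-\tilde x_J\|\le\frac2J\cdot2\cdot100^{-\ell}\eta_J\le\frac{12LR}{J^2(1+L)}.$$
Smoothness now gives $G_y(x_J)\le(640+36+1)LR^2/J^2\le\epsilon$. ∎

## 3 Lower Bounds

The hard instance is a chain of cells. In each cell the constraint ties together two linear functionals of $w$, but $m$ products are needed to get from one to the other. Call a subspace *split* if it is the product of a $w$-subspace and a $v$-subspace.

**Lemma 4.** *Suppose that (6) holds. There are a matrix $A_0$ satisfying Assumption 2, a unit vector $\mathbf e_0$ and vectors $p,p',\nu$ such that*
$$A_0^T\mathbf e_0=0,\qquad\langle p,\mathbf e_0\rangle=\langle p',\mathbf e_0\rangle=1,\qquad\|p\|,\|p'\|\le2,$$
$$p-p'=A_0\nu,\qquad\|\nu\|\le3/\delta.$$
*There are also split subspaces $\mathcal K_0\subseteq\dots\subseteq\mathcal K_m$, where $(p,0)\in\mathcal K_0$ and $\mathcal K_m$ is the whole space. For $t<m$, we have $(p',0)\perp\mathcal K_t$, and the products with $A_0$, $A_0^T$ and $\phi(A_0^TA_0)$ map $\mathcal K_t$ into $\mathcal K_{t+1}$.*

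*Proof.* See Appendix B.1. ∎

Let $r=\lfloor K/18\rfloor\ge2$ and $\beta=R/\sqrt r$. Take $r$ cells and tensor each with $\mathbb R^\mu$, where $\mu$ is large. Write $p\cdot w_j=(p^T\otimes I_\mu)w_j\in\mathbb R^\mu$, and fix a unit vector $\xi_0\in\mathbb R^\mu$. Set $A=I_r\otimes A_0\otimes I_\mu$, $h=0$ and
$$f(w)=\frac L{32}\Big(\|p\cdot w_1-\beta\xi_0\|^2+\sum_{j=2}^r\|p\cdot w_j-p'\cdot w_{j-1}\|^2\Big).\tag{7}$$

**Lemma 5.** *This instance satisfies Assumptions 1 and 2. Every $\epsilon$-accurate point has $\|p'\cdot w_r-\beta\xi_0\|\le\beta/2$.*

*Proof.* See Appendix B.2. ∎

To handle arbitrary methods, we insert an independent random rotation between consecutive levels. The method then has to follow the rotations one at a time, as in pointer chasing.

**Lemma 6.** *Let $\mathcal O$ be a set of $D\times D$ matrices closed under transposition. Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_{N+1}=\mathbb R^D$ satisfy $O\mathcal F_t\subseteq\mathcal F_{t+1}$ for all $O\in\mathcal O$ and $t\le N$. Let $\Pi_t$ project onto $\mathcal F_t\cap\mathcal F_{t-1}^\perp$, with $\mathcal F_{-1}=\{0\}$. For independent Haar orthogonal $\mu\times\mu$ matrices $U_1,\dots,U_{N+1}$, put*
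$$\mathcal U=\sum_{t=0}^{N+1}\Pi_t\otimes U_t\cdots U_1,\qquad\xi_t=U_t\cdots U_1\xi_0.$$
*Suppose that a randomized method makes $N$ adaptive queries $x$, each returning $\mathcal U(O\otimes I)\mathcal U^Tx$ for all $O\in\mathcal O$, and outputs $\zeta\in\mathbb R^\mu$. If $\mu$ is large enough in terms of $D$ and $N$, then $\Pr[\|\zeta-\xi_{N+1}\|\le\frac12]\le\frac12$.*

*Proof.* See Appendix B.3. ∎

**Theorem 4.** *If (6) holds, then $\mathrm{Comp}_\phi\ge r(m+1)-1=\Omega(K(m+1))$.*

*Proof.* Work first in the space of $r$ cells, before tensoring. For $1\le j\le r$ and $0\le t\le m$, let $\mathcal F_{(j-1)(m+1)+t}$ consist of all of cells $1,\dots,j-1$ together with $\mathcal K_t$ in cell $j$. Thus $N=r(m+1)-2$. Take
$$\mathcal O=\{\nabla^2g,\ Q,\ -Q,\ \mathrm{diag}(0,\phi(A^TA))\}.$$
The last three matrices advance the index by at most one, by Lemma 4. So does the Hessian: the term linking cells $j$ and $j+1$ vanishes on our subspace when $t<m$, and it adds only the direction $p$ of cell $j+1$ when $t=m$.

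The subspaces are split, so $\mathcal U$ rotates $w$ and $v$ separately. It therefore turns (7) into another admissible instance. It fixes the linear term of $g$, which lies in $\mathcal F_0\otimes\mathbb R^\mu$. Hence each call to (2) is simulated by one query in Lemma 6.

The direction $p'$ of cell $r$ is orthogonal to $\mathcal F_N$. By Lemma 5, an $\epsilon$-accurate point of the rotated instance gives a vector $\zeta=p'\cdot w_r/\beta$ within $1/2$ of $\xi_{N+1}$. By Lemma 6, a method with $N$ calls achieves this with probability at most $1/2$ on some instance. ∎

**Proof of Theorem 2(a).** Fix $m$, and regard $\mathcal P_{m-1}$ as a finite-dimensional space of bounded functions on $(0,1]$. The map $(c,P)\mapsto F=c+sP$ is injective, as one sees by letting $s\to0$. Hence $\sup_{[s_0,1]}|F|$ is a norm on these pairs for some $s_0>0$, and $\sup|P|\le C\sup_{[s_0,1]}|F|$.

Once $\rho^{-2}\le\min\{s_0,1/C\}$, evaluation at $s=\rho^{-2}$ gives (6). Since $\rho\to\infty$ and $m$ is arbitrary, Theorem 4 proves the claim. ∎

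Theorem 2(b) uses a different chain and is proved in Appendix B.4.

## 4 Solving the Scalar Problems

By Theorems 3 and 4, it remains to verify (5) and (6) at matching degrees. Condition (6) always holds for $m=0$, which covers bounded $\rho$.

### 4.1 Powers

**Lemma 7.** *There is an absolute constant $\theta_0\in(0,\frac1{64}]$ with the following property. Let $\Lambda\subset(0,\infty)$ be finite with $\sum_{\lambda\in\Lambda}\lambda^{-3}\le\theta_0$, and put $\tau=2\sum_{\lambda\in\Lambda}1/\lambda$. Then some $F\in\mathrm{span}\{s,s^\lambda:\lambda\in\Lambda\}$ satisfies*
$$|F(s)-\min\{1,e^\tau s\}|\le\tfrac14\min\{1,e^\tau s\}\quad\text{on }[0,1].$$

**Lemma 8.** *Let $\Lambda\subset[1,\infty)$ be finite, and put $\Xi=\prod_{\lambda\in\Lambda}(1-\frac1{2\lambda})^{-2}$. Every $F\in\mathrm{span}\{1,s^\lambda:\lambda\in\Lambda\}$ satisfies*
$$|F(0)|\le2\max\{|F(s)|:(20\Xi)^{-2}\le s\le1\}.$$

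*Proofs.* See Appendices C.1 and C.2. ∎

**Proof of Theorem 1(a).** Expressions with $q=\infty$ are read as limits. Let $\bar\alpha\ge\max\{\alpha,1/\alpha\}$ and $\Gamma=\{i+j\alpha:i,j\in\mathbb Z_{\ge0}\}$.

Let $n_k=|\Gamma\cap[k,k+1)|$. Each $j<(k+1)/\alpha$ contributes one element, and two values of $j$ contribute the same element exactly when they are congruent modulo $q$. Thus $n_k=\min\{q,\lceil(k+1)/\alpha\rceil\}$, and
$$\min\{q,(k+1)/\bar\alpha\}\le n_k\le\min\{q,2\bar\alpha(k+1)\}.\tag{8}$$

*Upper bound.* Fix an integer $k_0\ge2\bar\alpha/\theta_0$. Consider the numbers $\lambda=1+\gamma$ with $\gamma\in\Gamma\cap[k_0,M)$. By (8), $\sum\lambda^{-3}\le2\bar\alpha/k_0\le\theta_0$. With $C=k_0+2+2\bar\alpha$, we also have
$$\sum\frac1\lambda\ge\sum_{k=k_0}^{M-1}\frac{n_k}{k+2}\ge\sum_{k=k_0}^{M-1}\frac q{k+2+2\bar\alpha q}\ge q\log\Big(1+\frac{M-k_0}{Cq}\Big).$$
For $M=k_0+\lceil C\ln_q\kappa\rceil$, this is at least $\log\kappa$.

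Each term $1/\lambda$ is at most $1/4$, so some subset $\Lambda$ has $\kappa^2\le e^\tau\le2\kappa^2$. Take $F$ from Lemma 7 and put $P(s)=\frac25F(s)/s$. Then
$$\tfrac14\le P(s)\max\{s,\kappa^{-2}\}\le1,\qquad P\in\mathrm{span}\{1,s^\gamma:\gamma\in\Gamma\cap[k_0,M)\}.\tag{9}$$
Since $i+j\alpha<M$ implies $i+j<\bar\alpha M$, condition (5) holds with $m=O(1+\ln_q\rho)$.

*Lower bound.* Let $M\ge1$ be an integer, $\Lambda=1+(\Gamma\cap[0,M))$ and $C'=e^{4\bar\alpha+3}$. By (8), $n_k/(k+\frac12)$ is at most $4\bar\alpha$ for $k<q$, and at most $q\log\frac{k+1}k$ for $k\ge q$. Since $\log\Xi\le\sum1/(\lambda-\frac12)$,
$$\log(20\Xi)\le(4\bar\alpha+3)\min\{M,q\}+q\log\max\{1,M/q\}\le q\log(1+C'M/q).$$
For $M\le q$, the last step uses concavity of the logarithm.

If $M=\lfloor\ln_q\rho/C'\rfloor$ is positive, then $20\Xi\le\rho$, and Lemma 8 gives (6) with $m=\lfloor M/\bar\alpha\rfloor$. Otherwise take $m=0$. In both cases $m+1=\Omega(1+\ln_q\rho)$. ∎

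**Remark 1 (inexact products).** Fix $L,R$, and let $\alpha$ be irrational and not a Liouville number. The $O(M^2)$ exponents in (9) are then $M^{-O(1)}$-separated. The coefficients of $P$, which come from the residues in Appendix C.1, are therefore at most $e^{O(M^2\log M)}$, with $M=O(\log\frac1\epsilon)$.

Suppose that each extra product has error at most $\vartheta\|v\|$. A refinement uses $O(1)$ Horner evaluations and $O(1)$ matrices of norm at most $1+a$. Its contraction factor therefore changes by at most $\vartheta e^{O(M^2\log M)}(1+a)^{O(1)}$, which we absorb by aiming for $1/200$ in Lemma 1. Hence $O(\log^2\frac1\epsilon\,\log\log\frac1\epsilon)$ correct bits in the extra product suffice. We make no such claim for the other functions in Theorem 1.

### 4.2 Algebraic Functions and the Exponential

For the lower bounds we use a standard form of Markov's inequality.

**Lemma 9.** *Let $F$ be analytic on $|z|\le2$, with $\max_{|z|\le2}|F|\le e^N\max_{[0,1]}|F|$ for some $N\ge1$. Then $|F(0)|\le2\max_{[c/N^2,1]}|F|$ for an absolute constant $c>0$.*

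The next two lemmas describe what $\mathcal P_m$ contains.

**Lemma 10.** *Let $\phi$ be algebraic with ramification index $q$. There are a function $u\ge0$ and positive constants $c',C,j_0$ such that $c's\le u(s)^q\le s$ on $[0,1]$, and $u^j\in\mathcal P_{Cj}$ for all integers $j\ge j_0$.*

**Lemma 11.** *Let $\mathcal E_m=\mathrm{span}\{s^ie^{-js}:0\le i\le m,\ 0\le j<m\}$ and $N=m(m+1)$.*

*(i) If $m\ge9$, every monomial $s^k$ with $k\le N/10$ is within $(2/3)^N$ of $\mathcal E_m$, uniformly on $[0,1]$.*

*(ii) Every $F\in\mathcal E_m$ satisfies $\max_{|z|\le2}|F|\le e^{CN}\max_{[0,1]}|F|$ for an absolute constant $C$.*

*Proofs.* See Appendices C.3–C.5. ∎

**Proof of Theorem 1(b).** Take $P$ from (9) with $\alpha=1/q$ and $k_0\ge j_0$. Then $P(u^q)$ is a combination of $1$ and of powers $u^j$ with $j_0\le j=O(\rho^{1/q})$. By Lemma 10, the function $c'P(u^q)$ verifies (5) with $c_0=c'/4$ and $m=O(\rho^{1/q})$.

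For the lower bound we use Sadullaev's theorem [21]. It states that if $Y,Y'$ are compact subsets of an irreducible complex algebraic curve and $Y$ is non-polar in the curve, then there is a $C$ such that
$$\max_{Y'}|F|\le C^{\deg F}\max_Y|F|\quad\text{for every polynomial }F.$$

Choose $t_0\in(0,1]$ so that $\phi((t_0z)^q)$ extends analytically from $[0,1]$ to $|z|\le2$. Apply the theorem to the images of this segment and this disc under $z\mapsto((t_0z)^q,\phi((t_0z)^q))$. By Lemma 9, every $F\in\mathcal P_m$ satisfies
$$|F(0)|\le2\max\{|F(s)|:c''m^{-2q}\le s\le1\},$$
where $c''>0$ depends on $\phi$. Hence (6) holds with $m+1=\Omega(\rho^{1/q})$. ∎

**Proof of Theorem 1(c).** Take $P$ from (9) with $\alpha=1$. It is an ordinary polynomial of degree $O(\rho)$, bounded by $\rho^2$ on $[0,1]$. The absolute values of its coefficients therefore sum to at most $e^{O(\rho)}$.

For $m=\lceil C\sqrt\rho\rceil$ with $C$ large, Lemma 11(i) approximates $P$ to within $1/8$ by an element of $\mathcal E_m\subseteq\mathcal P_{2m}$. After scaling by $8/9$, this gives (5) at degree $2m$ with $c_0=1/9$.

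Conversely, the functions in (6) belong to $\mathcal E_m$. Lemmas 11(ii) and 9 give (6) whenever $m^2\le c''\rho$, for an absolute constant $c''>0$. ∎

## 5 Conclusion and Future Work

One fixed extra product can break the $1/\epsilon$ rate for all coupling matrices, although $A^TAv$ cannot. For an algebraic product, the gain is determined by its ramification at $0$. Every irrational power brings the complexity to $\Theta(\epsilon^{-1/2}\log\frac1\epsilon)$. We leave open whether every transcendental analytic $\phi$ breaks the rate, and whether the irrational rate survives with only $O(\log\frac1\epsilon)$ correct bits.

## References

1. C. Song, Y. Jiang, Y. Ma. Breaking the $O(1/\epsilon)$ optimal rate for a class of minimax problems. arXiv:2003.11758.
2. Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.
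3. Y. Chen, G. Lan, Y. Ouyang. Optimal primal-dual methods for a class of saddle point problems. *SIAM J. Optim.*, 2014.
4. Z. Zhu, F. Chen, J. Zhang, Z. Wen. On the optimal lower and upper complexity bounds for a class of composite optimization problems. arXiv:2308.06470.
5. A. Salim, L. Condat, D. Kovalev, P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. AISTATS, 2022.
6. M. Li, P. Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727.
7. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.
8. M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
9. O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
10. C. Chen, E. Epperly, M. Mahoney, R. Meyer, J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955.
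11. M. Solodov, B. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.
12. M. Murphy, G. Golub, A. Wathen. A note on preconditioning for indefinite linear systems. *SIAM J. Sci. Comput.*, 2000.
13. M. Paterson, L. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 1973.
14. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
15. A. Montanaro, C. Shao. Quantum and classical query complexities of functions of matrices. arXiv:2311.06999.
16. L. Bos, N. Levenberg, P. Milman, B. A. Taylor. Tangential Markov inequalities on real algebraic varieties. *Indiana Univ. Math. J.*, 1998.
17. L. Gendre. Inégalités de Markov tangentielles locales sur les courbes algébriques singulières de $\mathbb R^n$. *Ann. Polon. Math.*, 2005.
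18. L. Bos, A. Brudnyi, N. Levenberg, V. Totik. Tangential Markov inequalities on transcendental curves. *Constr. Approx.*, 2003.
19. D. J. Newman. A general Müntz–Jackson theorem. *Amer. J. Math.*, 1974.
20. P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
21. A. Sadullaev. An estimate for polynomials on analytic sets. *Math. USSR-Izv.*, 1983.
22. R. Tijdeman. On the number of zeros of general exponential polynomials. *Indag. Math.*, 1971.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

In singular bases of $A$, the matrix $W_a^{-1/2}T_aW_a^{-1/2}$ is a direct sum of an identity and blocks
$$\begin{pmatrix}1&\theta\\-\theta&1-\theta^2\end{pmatrix},\qquad\theta=\frac{a\sigma}{\sqrt{1+a^2\sigma^2}},$$
where $\sigma$ is a singular value of $A$. Each block has determinant $1$ and squared Frobenius norm $2+\theta^4\le3$. Its singular values therefore lie in $[\frac12,2]$. Since $W_a\succeq I$, the first claim follows.

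Next we construct $H$ with $c_1W_a^{-1}\preceq H\preceq W_a^{-1}$, where $c_1=c_0/98$. If $a\le7$, take $H=I/50$. Otherwise take $P$ from (5) with $\kappa=1/\max\{\sigma_{\min},7/a\}\in[1,\rho]$. For $s\ge\sigma_{\min}^2$,
$$\frac{1+a^2s}{a^2\max\{s,\kappa^{-2}\}}=\frac{1+a^2s}{\max\{a^2s,49\}}\in\Big[\frac1{49},2\Big].$$
Thus $H=\mathrm{diag}(I,P(A^TA)/(2a^2))$ works.

The singular values of $Z=H^{1/2}T_aH^{1/2}$ lie in $[c_1/2,2]$. With $e=T_az-b$, the update $z\leftarrow z-\frac14HT_a^THe$ multiplies $H^{1/2}e$ by $I-\frac14ZZ^T$, whose norm is at most $1-c_1^2/16$. A constant number of updates therefore reduces $|e|_a$ by a factor of $100$. By (4), each update costs $O(m+1)$ calls. ∎

### A.2 Proof of Lemma 2

Let $\Delta_k=\hat z_k-u_k$, with $u_0=\Delta_0=0$. The residual after Step 2 is
$$e_k=T_{a_k}\Delta_k=\hat z_k-z_k,$$
so $z_k=u_k-a_kQ\Delta_k$. Put $\tilde u_k=u_k+\frac{a_{k-1}}{a_k}\Delta_{k-1}$. The definitions give
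$$u_{k-1}-u_k=a_k(\nabla g(\hat x_k)+Q\tilde u_k),$$
$$B_k\tilde x_k=B_{k-1}\tilde x_{k-1}+a_k\tilde u_k,\qquad\tilde x_k-\hat x_k=\frac{a_k}{B_k}r_k.$$

Since $La_k^2/(2B_k)\le\frac14$, smoothness and convexity at $\hat x_k$ yield
$$B_kg(\tilde x_k)\le B_{k-1}\big(g(\tilde x_{k-1})-D_k\big)+a_k\big(g(y)+\langle\nabla g(\hat x_k),\tilde u_k-y\rangle\big)+\tfrac14\|r_k\|^2.$$
Skew symmetry gives $\langle Qy,\tilde u_k-y\rangle=\langle Q\tilde u_k,\tilde u_k-y\rangle$. Hence
$$B_kG_y(\tilde x_k)-B_{k-1}G_y(\tilde x_{k-1})+B_{k-1}D_k\le\langle u_{k-1}-u_k,\tilde u_k-y\rangle+\tfrac14\|r_k\|^2.$$

As $u_k-u_{k-1}=r_k+\Delta_{k-1}$, the right side equals $\frac12\|u_{k-1}-y\|^2-\frac12\|u_k-y\|^2$ plus
$$\tfrac14\|r_k\|^2-\tfrac12\|r_k+\Delta_{k-1}\|^2-\tfrac{a_{k-1}}{a_k}\langle r_k+\Delta_{k-1},\Delta_{k-1}\rangle.$$
This last expression is at most
$$-\tfrac14\|r_k\|^2+2\|r_k\|\|\Delta_{k-1}\|\le-\tfrac18\|r_k\|^2+8\|\Delta_{k-1}\|^2.$$
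Sum over $k$, and use $\|\Delta_k\|\le2\eta_k$ for $k<J$. ∎

### A.3 Proof of Lemma 3

We have $\|\nabla g(0)\|\le(1+L)R$, so the choice of $\ell$ gives $\eta_1\le R$. Set $e_0=0$ and $\eta_0=0$. For $k\ge2$, the residual at the start of Step 2 is
$$e_{k-1}+\frac{a_k}{a_{k-1}}(z_{k-2}-z_{k-1})+a_k\big(\nabla g(\hat x_k)-\nabla g(\hat x_{k-1})\big).$$
Here $a_k/a_{k-1}\le2$ and $z_{k-2}-z_{k-1}=e_{k-1}-e_{k-2}-r_{k-1}-\Delta_{k-1}$.

Inserting $\nabla g(\tilde x_{k-1})$ bounds the norm of the last term by
$$a_k\sqrt{2LD_k}+a_kL\|\tilde x_{k-1}-\hat x_{k-1}\|\le\sqrt{2B_{k-1}D_k}+\tfrac12\|r_{k-1}\|.$$
Since $|\cdot|_a$ is nonincreasing in $a$,
$$100\eta_k\le7\eta_{k-1}+2\eta_{k-2}+\tfrac52\|r_{k-1}\|+\sqrt{2B_{k-1}D_k}.$$
Taking $\ell_2$ norms over $k$ gives $E\le R+(9E+\sqrt{52}\,S)/100$, which implies the claim. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 4

For $m=0$, take $A_0=(0,1)^T$, $p=p'=\mathbf e_0=(1,0)^T$ and $\nu=0$.

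Let $m\ge1$. Applying (6) to $1-s$ shows that $\rho>1$, so $1/\rho=\max\{\sigma_{\min},\delta\}$. Consider the finite-dimensional space of functions $F=c+sP$ in (6). Let $\mathcal C$ be the absolutely convex hull of the evaluations at points of $[\rho^{-2},1]$. By (6) and separation, evaluation at $0$ lies in $2\overline{\mathcal C}\subseteq3\mathcal C$. Hence there are points $s_1,\dots,s_b\in[\rho^{-2},1]$ and weights $\omega_i$ such that
$$F(0)=\sum_i\omega_iF(s_i)\ \text{ for all these }F,\qquad\sum_i|\omega_i|\le3.$$

Let $\mathbf e_0,\dots,\mathbf e_b$ be the standard basis of $\mathbb R^{b+1}$, and let $A_0$ have columns $\sqrt{s_i}\,\mathbf e_i$ for $1\le i\le b$. Put
$$p=\mathbf e_0+\sum_i\sqrt{|\omega_i|}\,\mathbf e_i,\qquad p'=\mathbf e_0-\sum_i\mathrm{sgn}(\omega_i)\sqrt{|\omega_i|}\,\mathbf e_i.$$
Then $\langle p',F(A_0A_0^T)p\rangle=F(0)-\sum_i\omega_iF(s_i)=0$. In particular $p\perp p'$, so $\|p-p'\|\le\sqrt8$. Since $p-p'\perp\mathbf e_0$, it equals $A_0\nu$ with $\|\nu\|\le\sqrt8\rho\le3/\delta$.

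For $t<m$, let $\mathcal K_t$ consist of the vectors
$$\big(cp+A_0P_1(A_0^TA_0)A_0^Tp,\ \ P_2(A_0^TA_0)A_0^Tp\big),\qquad c\in\mathbb R,\quad P_1,P_2\in\mathcal P_t.$$
Each product raises $t$ by at most one. The first component is $F(A_0A_0^T)p$ with $F=c+sP_1$, so it is orthogonal to $p'$. ∎

### B.2 Proof of Lemma 5

The quadratic part of (7) is at most $\frac L{32}\cdot16\|w\|^2$, so $f$ is $L$-smooth. The point with $w_j^*=\beta\,\mathbf e_0\otimes\xi_0$ and $v^*=0$ is a saddle point of norm $R$.

Testing with $y=(w^*,v')$ for $\|v'\|\le R$ shows that an $\epsilon$-accurate point has $f(w)+R\|A^Tw\|\le\epsilon$. The $r$ vectors inside the norms in (7) sum to
$$p'\cdot w_r-\beta\xi_0+\sum_j(A_0\nu)\cdot w_j.$$
By Cauchy–Schwarz,
$$\|p'\cdot w_r-\beta\xi_0\|\le\sqrt{\frac{32r\epsilon}L}+\frac{3\sqrt r\,\epsilon}{\delta R}\le\frac{9\sqrt r\,R}K\le\frac\beta2.\qquad∎$$

### B.3 Proof of Lemma 6

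Closure under transposition gives $\Pi_iO\Pi_j=0$ for $|i-j|\ge2$. Hence
$$\mathcal U(O\otimes I)\mathcal U^T=\sum_t\Pi_tO\Pi_t\otimes I+\sum_{t\ge1}\big(\Pi_tO\Pi_{t-1}\otimes U_t+\Pi_{t-1}O\Pi_t\otimes U_t^T\big).$$

A query consists of $D$ vectors in $\mathbb R^\mu$. We give the method more information: in round $t$ it receives the images of these vectors under every $U_i$ and $U_i^T$, and also the whole matrix $U_t$.

For $t\le N+1$, let $\mathcal Y_t$ be spanned by the vectors submitted before round $t$ and their images under $U_t^T$. Let $\mathcal Y_{N+2}=\mathrm{span}\{\zeta\}$. Then $\mathcal Y_1=\{0\}$, and all these spaces have dimension at most $D'=2DN+1$.

Fix $t\le N+1$. Condition on the method's randomness, on all $U_i$ with $i\ne t$, and on the answers before round $t$. This determines $\xi_{t-1}$, $\mathcal Y_t$ and $U_t|_{\mathcal Y_t}$. It also determines the next query, or the output if $t=N+1$, and hence $\mathcal Y_{t+1}$.

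By invariance of Haar measure, $U_t$ is still a uniformly random isometry from $\mathcal Y_t^\perp$ onto $(U_t\mathcal Y_t)^\perp$. Splitting $\xi_{t-1}$ along $\mathcal Y_t$ and $\mathcal Y_t^\perp$ gives
$$\mathbb E\|\mathrm{Prj}_{\mathcal Y_{t+1}}\xi_t\|\le\mathbb E\|\mathrm{Prj}_{\mathcal Y_t}\xi_{t-1}\|+\sqrt{D'/(\mu-D')}.$$
Therefore $\mathbb E\|\mathrm{Prj}_{\mathcal Y_{N+2}}\xi_{N+1}\|\le(N+1)\sqrt{D'/(\mu-D')}$. If $\|\zeta-\xi_{N+1}\|\le\frac12$, this projection has norm at least $\sqrt3/2$. Markov's inequality finishes the proof. ∎

### B.4 Proof of Theorem 2(b)

If $\rho=1$, use Theorem 4 with $m=0$. Otherwise put
$$\sigma=1/\rho\ge\delta,\qquad r=\lfloor K\rho/10\rfloor,\qquad\beta=R/\sqrt r.$$
Take $r$ cells $\mathbb R^2$ with $A_0=\mathrm{diag}(1,\sigma)$. Let $p_j$ and $p'_j$ be the vectors $(1,1)$ and $(1,-1)$ in cell $j$. Let $\mathcal V$ be spanned by the orthogonal vectors $p_1$ and $p_j-p'_{j-1}$ for $2\le j\le r$. Their sum $\nu$ has norm at most $2\sqrt r$.

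Tensor everything with $\mathbb R^\mu$, write $w_j=(w_{j1},w_{j2})$, and set
$$f(w)=\frac L2\sum_j\|w_{j2}\|^2,\qquad h(v)=\langle b,v\rangle,\qquad b=\frac\beta2p_1\otimes\xi_0.$$
The point with $w_j^*=(\beta\xi_0,0)$ and $v^*=0$ satisfies $A^Tw^*-b\perp\mathcal V$. It is therefore a saddle point, and its norm is $R$.

Testing as in Appendix B.2, an $\epsilon$-accurate point has $f(w)+R\|\mathrm{Prj}_{\mathcal V}(A^Tw-b)\|\le\epsilon$. Moreover,
$$\nu\cdot(A^Tw-b)=w_{r1}-\sigma w_{r2}-\beta\xi_0+2\sigma\sum_jw_{j2}.$$
Therefore
$$\|w_{r1}-\sigma w_{r2}-\beta\xi_0\|\le\frac{2\sqrt r\,\epsilon}R+2\sigma\sqrt{\frac{2r\epsilon}L}\le\frac{5\sqrt r\,\sigma R}K\le\frac\beta2.$$

Let $\mathcal F_t$ consist of the first $t+1$ cells. The projection couples only adjacent cells, and every other oracle matrix preserves the cells. Add the projection to $\mathcal O$ and argue as in Theorem 4 with $N=r-2$. At least $r-1=\Omega(K\rho)$ calls are needed. ∎

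## C Proofs for Section 4

### C.1 Proof of Lemma 7

Put $s=e^{-t}$ and $\mathcal B(z)=\prod_{\lambda\in\Lambda}\frac{\lambda-z}{\lambda+z}$. Closing the contour to the left shows that
$$F(s)=1-\frac1{2\pi i}\int_{\Re z=1}\frac{\mathcal B(z)e^{zt}}{z(z+1)}\,dz$$
lies in the required span. Replacing $\mathcal B(z)$ by $e^{-\tau z}$ in this formula gives $\min\{1,e^\tau s\}$. With $\Psi(z)=\mathcal B(z)e^{\tau z}-1$, we thus have
$$\min\{1,e^\tau s\}-F(s)=\frac1{2\pi i}\int_{\Re z=1}\frac{\Psi(z)e^{z(t-\tau)}}{z(z+1)}\,dz.$$

If $\theta_0|z|^3\le\frac18$, then $|z|\le\lambda/2$ for every $\lambda$, and
$$\Big|\log\frac{\lambda-z}{\lambda+z}+\frac{2z}\lambda\Big|\le\frac{|z|^3}{\lambda^3}.$$
Hence $|\Psi(z)|\le2\theta_0|z|^3$ for these $z$.

On the line $\Re z=-j$, with $j\in\{0,2\}$, we have $|\mathcal B(z)e^{\tau z}|\le\mathcal B(-j)e^{-j\tau}\le2$. So $|\Psi(z)|\le\min\{3,24\theta_0|z|^3\}$ on both lines. By dominated convergence, we can fix $\theta_0$, independently of $\Lambda$, so that
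$$\frac1{2\pi}\int_{\Re z=-j}\frac{|\Psi(z)|}{|z(z+1)|}\,|dz|\le\frac18\qquad(j=0,2).$$

For $t\le\tau$, move the contour to $\Re z=0$. The singularity at $0$ is removable, so the error is at most $\frac18$. For $t\ge\tau$, move it to $\Re z=-2$. The error is then at most
$$|\Psi(-1)|e^{\tau-t}+\tfrac18e^{2(\tau-t)}\le\tfrac14e^\tau s.\qquad∎$$

### C.2 Proof of Lemma 8

Write $F(e^{-t})=c+u(t)$ with $u(t)=\sum c_\lambda e^{-\lambda t}$. Let $\hat u(z)=\sum c_\lambda/(z+\lambda)$ be the Laplace transform of $u$, and put
$$\psi(z)=\hat u(z)\prod_{\lambda}\frac{z+\lambda}{z-\lambda+1/2}.$$
Then $|\psi|=|\hat u|$ on $\Re z=-\frac14$, and $|\hat u|^2\le\Xi|\psi|^2$ on $\Re z=-\frac12$.

The rational function $\psi$ vanishes at infinity and has all its poles in $\Re z>0$. Its $L^2$ norm on $\Re z=-\frac12$ is therefore at most its $L^2$ norm on $\Re z=-\frac14$. By Plancherel's theorem,
$$\int_0^\infty u^2e^t\,dt\le\Xi\int_0^\infty u^2e^{t/2}\,dt.$$

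Define $t_1,t_2$ by $e^{t_1/2}=10\Xi$ and $e^{t_2/2}=20\Xi$. The last inequality shows that $[t_1,\infty)$ carries at most one tenth of $\int_0^\infty u^2e^{t/2}dt$. Hence
$$\int_{t_1}^{t_2}u^2e^{t/2}\,dt\le\frac19\int_0^{t_1}u^2e^{t/2}\,dt.$$
Suppose that $|c+u|\le1$ on $[0,t_2]$ and $|c|>1$. Then $20\Xi(|c|-1)^2\le\frac{20}9\Xi(|c|+1)^2$, so $|c|\le2$. Since $e^{-t_2}=(20\Xi)^{-2}$, the lemma follows by homogeneity. ∎

### C.3 Proof of Lemma 9

Normalize $\max_{[0,1]}|F|=1$. Let $\mathcal G$ be the Green function of $\mathbb C\setminus[0,1]$ with pole at infinity. The ellipse $\{\mathcal G\le1\}$ lies in $|z|\le2$, and the maximum principle gives $|F|\le e^{N\mathcal G}$ on it.

Since $\mathcal G(z)=O(|z|^{1/2})$, we have $|F|\le2$ on a disc $|z|\le16c/N^2$, with $c$ absolute. The Schwarz lemma then gives $|F(z)-F(0)|\le\frac14$ for $|z|\le c/N^2$. If $|F|$ attains its maximum over $[0,1]$ in $[0,c/N^2]$, it follows that $|F(c/N^2)|\ge\frac12$. In either case, $\max_{[c/N^2,1]}|F|\ge\frac12\ge\frac12|F(0)|$. ∎

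### C.4 Proof of Lemma 10

Multiply $\phi$ by the leading coefficient of its equation, a polynomial in $s$, to obtain $\psi$ integral over $\mathbb R[s]$. Let $\mathcal A=\mathbb R[s,\psi]$, and let $\tilde{\mathcal A}$ be its integral closure in $\mathbb R(s,\phi)$. This is a Dedekind domain and a finite $\mathbb R[s]$-module. Hence $s^ib(s)\tilde{\mathcal A}\subseteq\mathcal A$ for some $i\ge0$ and some polynomial $b$ with $b(0)\ne0$.

Since $q$ is minimal, the order of the expansion in $s^{1/q}$ is the normalized valuation of a prime $\mathfrak p$ of $\tilde{\mathcal A}$ containing $s$. Let $\mathfrak r$ be the product of the distinct primes containing $s$. Choose $u_0\in\mathfrak r\setminus\mathfrak p^2$, and choose $j_0\ge1$ with $\mathfrak r^{j_0}\subseteq s^i\tilde{\mathcal A}$.

The element $bu_0\in s^{-i}\mathcal A$ is a continuous function on $(0,1]$. Near $0$ it is asymptotic to a nonzero multiple of $s^{1/q}$. With a suitable sign and a large constant $C_1$, the function
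$$u=\pm bu_0+C_1s,\qquad u(0)=0,$$
therefore lies between two positive multiples of $s^{1/q}$. Scale it so that $u^q\le s$.

For $j\ge j_0$, expand $u^j$ by the binomial theorem. One term is a multiple of $s^j$, and all the others lie in $b\,\mathfrak r^j\subseteq\mathcal A$. Thus $u^j\in\mathcal A$. Finally, $u^j$ is a product of at most $j$ factors from the fixed list $u^{j_0},\dots,u^{2j_0-1}$, so it lies in $\mathcal P_{Cj}$. ∎

### C.5 Proof of Lemma 11

We use the interpolation argument of [22]. Let $\sum_{k<N}b_k(z)\zeta^k$ be the Hermite interpolant of $\zeta\mapsto e^{z\zeta}$ at the nodes $0,-1,\dots,1-m$, each of multiplicity $m+1$. Each $b_k$ is linear in the data $z^ie^{-jz}$, so $b_k\in\mathcal E_m$.

(i) Let $s\in[0,1]$ and $|\zeta|=N/10\ge m$. By the Hermite–Genocchi formula, the interpolation error at $z=s$ is at most
$$(N/5)^Ne^{N/10}/N!\le(2/3)^N.$$
Cauchy's estimate in $\zeta$ gives $|s^k-k!\,b_k(s)|\le k!\,(N/10)^{-k}(2/3)^N$. For $k\le N/10$, this is at most $(2/3)^N$.

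(ii) Newton's form of the interpolant gives
$$|b_k(z)|\le\sum_{l\ge k}\frac{|z|^le^{m|z|}}{l!}\binom lkm^{l-k}=\frac{|z|^k}{k!}e^{2m|z|}.$$
Every $F\in\mathcal E_m$ satisfies $F(z)=\sum_{k<N}b_k(z)F^{(k)}(0)$, because on the spanning functions these are the interpolation conditions.

Write $\mathcal M(t)=\max_{|z|\le t}|F|$. Cauchy's estimate $|F^{(k)}(0)|\le k!\,2^{-k}\mathcal M(2)$ yields
$$\mathcal M(4)\le2^Ne^{8m}\mathcal M(2).$$
The two-constants theorem gives $\mathcal M(2)\le(\max_{[0,1]}|F|)^\theta\mathcal M(4)^{1-\theta}$ for an absolute $\theta\in(0,1)$. Combining the two inequalities proves (ii). ∎
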